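# Horizons That Guarantee Inherent Robustness of Hybrid Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—In model predictive control (MPC) of hybrid dynamical systems, the prediction horizon is a staircase in the plane of flow time and jump count. Unlike a conventional horizon, a staircase can overlap its own shift. This overlap is shown to decide whether robustness to small state errors is guaranteed. The problems considered have continuous data, compact input and target sets, positive definite stage costs, a control Lyapunov terminal cost, attained minima, and solutions that can be approximately reproduced from nearby states. When the terminal set is a sublevel set of the terminal cost, MPC is robust for every such problem if and only if the prediction horizon is disjoint from its shifts by the control horizon. A weaker condition is necessary and sufficient when the terminal constraint is absent or is slightly tightened along the horizon. For Lipschitz problems of these two types, the horizons that guarantee robustness under arbitrary update times are also characterized. Whenever a condition fails, there is a problem in the class for which arbitrarily small errors stall the closed loop forever. Two running examples illustrate the results.

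## I. Introduction

### A. Background and Motivation

Sanfelice and Altın [1], building on [2], developed MPC for hybrid plants

$$
\mathcal H:\quad\begin{cases}\dot x=f(x,u)&(x,u)\in C\\ x^+=g(x,u)&(x,u)\in D.\end{cases}\tag{1}
$$

The number of jumps in a prediction is not known in advance, so their prediction horizon is a set $\mathcal T$ of hybrid times shaped like a staircase. The stability argument in [1] makes no distinction between the shapes this staircase may take.

The shapes differ in a way that has no conventional counterpart. A horizon of $N$ steps always moves forward when the problem is solved again. A staircase shifted horizontally or vertically slides along itself, so the end of the previous prediction may still lie on the new horizon. We ask: *does it matter whether a hybrid horizon actually recedes?* Without errors, stability is unaffected. With errors, we show that this property separates the horizons that guarantee robustness from those that do not.

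Robustness of nominal MPC, or *inherent robustness*, is well understood for plants that only flow or only jump. Grimm et al. [3] showed that state constraints, or terminal constraints combined with short horizons, can destroy it. If the dynamics are continuous, only the input is constrained, and the terminal set is a sublevel set of the terminal cost, then robustness holds for every horizon length, even with a discontinuous value function [4]–[6].

Less is known for hybrid plants. Robustness is left for future work in [1]. The general theory in [7] requires a closed loop with outer semicontinuous data, which MPC need not produce, and a discontinuous Lyapunov function does not certify robustness [8]. Altın and Sanfelice [9], [10] study how solutions and optimal costs depend on initial states. Their continuity result for the cost needs an additional assumption on solutions, and it concerns the open-loop problem. For discretized hybrid plants, Olkin and Ames [11] prove inherent robustness in a region containing no guard, and handle jumps with tubes while assuming robust feasibility. The bounds in [12] concern the numerical error of real-time solvers. To our knowledge, no earlier work relates robustness to the geometry of the hybrid horizon.

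### B. Contributions

Let $w$ be the width of the widest tread of $\mathcal T$ and $h$ the height of its tallest riser. Suppose that the problem can first be solved again after $\tau_c$ seconds if no jump occurs, and after $N_c$ jumps if no time elapses. For the class of problems in Section IV, and with robustness understood on bounded sublevel sets of the value function, we establish the following.

1. With a sublevel set as terminal set, MPC is robust for the entire class if and only if $\tau_c>w$ and $N_c>h$ (Theorem 1).
2. With no terminal constraint, or with a terminal level that decreases slightly along the horizon, the condition becomes $N_c\ge h$ (Theorem 2).
3. For Lipschitz problems of the types in item 2, robustness under all update schedules is guaranteed if and only if $h=1$ (Theorem 3).
4. When a condition fails, there is a problem in the class for which arbitrarily small errors prevent all progress, although the optimization remains feasible (Propositions 2 and 3).

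In particular, the conventional guarantee of [4]–[6] does not carry over to hybrid plants. With a fixed terminal set, it fails for every prediction horizon if the problem is solved after each jump. It also fails for every control horizon if the prediction horizon is the rectangle used in the examples of [1].

Several ideas are borrowed. Gaining slack in the terminal set by applying the terminal controller is the method of [4]–[6]. Tightening constraints along the horizon is standard in robust MPC [13], [14]. Our notion of stalling follows [3].

### C. Organization of the Paper

Section II recalls hybrid control systems. Section III defines the horizons and the perturbed closed loop, and Section IV states the assumptions. Section V collects properties of the optimal control problem. Section VI proves the main results, which Section VII applies to the examples.

## II. Background on Hybrid Control Systems

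Let $\mathbb P:=\mathbb R_{\ge0}\times\mathbb N$. The *length* of $p=(t,j)\in\mathbb P$ is $\|p\|:=t+j$. The Euclidean norm is $|\cdot|$, the closed unit ball is $\mathbb B$, and $|x|_{\mathcal A}$ is the distance from $x$ to $\mathcal A$. The classes $\mathcal K$, $\mathcal K_\infty$, and $\mathcal{KL}$ are the usual ones. The state space $S\subset\mathbb R^n$ of (1) is the projection of $C\cup D$ onto the $x$ coordinates.

Solution pairs, or *pairs* for short, are defined as in [1]. A pair $(x,u)$ is defined on a hybrid time domain. On intervals of flow, $x$ is locally absolutely continuous, $u$ is measurable, and the first line of (1) holds almost everywhere. The second line holds at jumps. A pair is *complete* if its domain is unbounded. If the domain is compact, its last point is the *terminal time*. When pairs are cut or concatenated, input values at isolated instants other than jump times are reassigned as needed.

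**Example 1 (Docking).** A vehicle at distance $\sigma$ from a dock has state $(\sigma,q)$ in $S=(\mathbb R_{\ge0}\times\{1\})\cup\{(0,0)\}$. It flows according to $\dot\sigma=-1$, $\dot q=0$. At any state, the controller may apply an impulse $\sigma^+=u\sigma$ with $u\in[0,1]$. At $\sigma=0$, the input $u=2$ produces the docking jump $q^+=0$. The target is $\mathcal A=\{(0,0)\}$. △

**Example 2 (Bouncing Ball Control).** The ball in [1] flows on $S=\{x\in\mathbb R^2:x_1\ge0\}$ according to $\dot x=(x_2,-\gamma)$. When $x_1=0$ and $x_2\le0$, it jumps to $(0,-\lambda x_2+u)$. We take $\lambda\in(0,1)$ and $u\in[0,\bar u]$. With the energy $W(x)=\gamma x_1+x_2^2/2$, the target is $\mathcal A=\{x\in S:W(x)=W^*\}$, where $0<W^*\le\bar u^2/2$. △

## III. Hybrid MPC: Key Elements and Perturbations

### A. Hybrid Horizons

**Definition 1 (Prediction Horizon [1]).** A *prediction horizon* is a set

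$$
\mathcal T=\bigcup_{j=0}^N\,[t_{j+1},t_j]\times\{j\},\qquad t_0\ge t_1\ge\dots\ge t_{N+1}=0.
$$

We require $t_1>0$, so that $(0,0)\notin\mathcal T$ and $N\ge1$.

The *widest tread* and the *tallest riser* of $\mathcal T$ have sizes

$$
w:=\max_{0\le j\le N}(t_j-t_{j+1}),\qquad h:=\max\{b-a+1:\ 1\le a\le b\le N,\ t_a=t_b\}.
$$

We write $\Lambda:=\max_{p\in\mathcal T}\|p\|\ge1$. The region on or below the staircase is

$$
\mathcal T^\downarrow:=\{(t,j)\in\mathbb P:\ j\le N,\ t\le t_j\}.
$$

The two constructions proposed in [1], with parameters $\delta,\mu>0$, are

$$
\mathcal T_{\rm rect}=\{(t,j):\max\{t/\delta,j\}=N\},\qquad \mathcal T_\mu=\{(t,j):\mu\le t+j\le\mu+1\}.
$$

The first has $w=\delta N$ and $h=N$. The second has $w=h=1$.

**Definition 2 (Control Horizon).** A *control horizon* for $\mathcal T$ is a compact set $\mathcal T_c\subset\mathbb P\setminus\{(0,0)\}$ that meets every compact hybrid time domain with terminal time in $\mathcal T$. Its intercepts are

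$$
\tau_c:=\min\{t:(t,0)\in\mathcal T_c\},\qquad N_c:=\min\{j:(0,j)\in\mathcal T_c\}.
$$

Since $(t_1,0)$ and $(0,N)$ belong to $\mathcal T$, we have $0<\tau_c\le t_1$ and $1\le N_c\le N$.

### B. Constrained Optimal Control Problem

Let $L_C$, $L_D$, and $V$ be nonnegative functions on $C$, $D$, and $S$, respectively. For $p\in\operatorname{dom}x$, the *running cost* $\ell_p(x,u)$ is the integral of $L_C$ over the flows up to $p$ plus the sum of $L_D$ over the jumps completed by $p$. A pair with terminal time $p$ has cost

$$
\mathcal J(x,u):=\ell_p(x,u)+V(x(p)).
$$

**Problem 1.** Given $\xi\in S$, minimize $\mathcal J$ over the pairs from $\xi$ whose terminal time $p$ belongs to $\mathcal T$ and that satisfy

$$
V(x(p))\le c-\eta\|p\|.\tag{2}
$$

We consider three types of terminal condition:

- *fixed*: $0<c<\infty$ and $\eta=0$;
- *free*: $c=\infty$ and $\eta=0$;
- *tilted*: $0<c<\infty$, $0<\eta\le c/(2\Lambda)$, and $L_C,L_D\ge\eta$ wherever $V\ge c/2$.

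The first two are instances of the problem in [1], with terminal set $X:=\{x\in S:V(x)\le c\}$. The value function is $\mathcal J^*$, with $\mathcal J^*=\infty$ at infeasible states. We write $\mathcal X_r:=\{\xi\in S:\mathcal J^*(\xi)\le r\}$.

### C. Receding Horizon Implementation with Errors

**Definition 3 (Run).** Given $\mathcal T_c\subset\mathbb P\setminus\{(0,0)\}$ and $\varepsilon\ge0$, an *$\varepsilon$-run* is a finite or infinite sequence $\xi_0,\xi_1,\ldots$ in $S$ with the following property. Whenever $\xi_{i+1}$ is defined, there are an optimal pair $(x_i,u_i)$ from $\xi_i$ and a *step* $s_i\in\mathcal T_c\cap\operatorname{dom}x_i$ such that

$$
|\xi_{i+1}-x_i(s_i)|\le\varepsilon\|s_i\|.
$$

The elapsed hybrid time is $\Theta_i:=\sum_{l<i}\|s_l\|$.

For a control horizon, the step lengths are bounded above and away from zero, so the factor $\|s_i\|$ is only a normalization. It matters in Theorem 3, where steps may be arbitrarily short.

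**Definition 4 (Robustness).** Hybrid MPC is *robust* for the target $\mathcal A$ if, for each $r>0$ such that $\mathcal X_r$ is bounded, there are $\bar\varepsilon>0$, $\beta\in\mathcal{KL}$, and $\chi\in\mathcal K$ such that every $\varepsilon$-run from $\mathcal X_r$ with $\varepsilon\le\bar\varepsilon$ remains in $\mathcal X_r$ and satisfies

$$
|x_i(p)|_{\mathcal A}\le\beta(|\xi_0|_{\mathcal A},\Theta_i)+\chi(\varepsilon)\qquad\forall i,\ \forall p\in\operatorname{dom}x_i.\tag{3}
$$

**Definition 5 (Stalling).** Hybrid MPC *stalls with step $s$* if there are states $\xi^e$ in a bounded set $\mathcal X_r$, converging as $e\searrow0$ to some $\xi^0\notin\mathcal A$, such that every optimal pair from $\xi^e$ satisfies $s\in\operatorname{dom}x$ and $x(s)=\xi^0$.

Suppose that $\mathcal A$ is closed and optimal pairs exist. If MPC stalls with a step $s\in\mathcal T_c$, then the constant sequence $\xi_i=\xi^e$ is an infinite $\varepsilon$-run with $\varepsilon=|\xi^e-\xi^0|/\|s\|$. For small $e$ this contradicts (3), so MPC is not robust.

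## IV. Main Assumptions

**Assumption 1.** The sets $C$ and $D$ are closed, the inputs in them lie in a compact set, and $g(D)\subset S$. The functions $f,g,L_C,L_D,V$ are continuous. The set $\mathcal A\subset S$ is nonempty and compact, and $V=0$ on $\mathcal A$. There is $\alpha\in\mathcal K$ such that $L_C(x,u)\ge\alpha(|x|_{\mathcal A})$ on $C$ and $L_D(x,u)\ge\alpha(|x|_{\mathcal A})$ on $D$.

Under Assumption 1, $S$ is closed and contains every state trajectory. For finite $c$, the set $\{V\ge c/2\}$ is at positive distance from $\mathcal A$, so every sufficiently small $\eta>0$ defines a tilted condition.

**Assumption 2.** From each point of $X$ there is a complete pair along which $p\mapsto V(x(p))+\ell_p(x,u)$ is nonincreasing. We call it a *terminal pair*.

This is the integrated form of the control Lyapunov function condition in [1].

**Assumption 3.** For each compact $K\subset S$ and each $R>0$, there are $\bar d>0$ and $\omega\in\mathcal K$ with the following property. Let $(x,u)$ be a pair with states in $K$ and terminal time $p=(T,J)$, where $\|p\|\le R$. Let $\xi\in S$ satisfy $d:=|\xi-x(0,0)|\le\bar d$. Then there is a pair $(x',u')$ from $\xi$, with terminal time $p'=(T',J)$, such that

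$$
\max\{|T'-T|,\ |x'(p')-x(p)|,\ \ell_{p'}(x',u')-\ell_p(x,u)\}\le\omega(d).\tag{4}
$$

We call $(x',u')$ a *shadow* of $(x,u)$. Assumption 3 is a uniform version, with inputs and costs, of nominal inner well-posedness [9]. It plays the role that continuity and the absence of state constraints play in [4]–[6].

**Definition 6 (Admissible Problem).** A problem is *admissible* if Assumptions 1–3 hold and an optimal pair exists from each feasible state. It is also *Lipschitz* if $V$ is locally Lipschitz and $\omega$ can always be chosen linear.

After decreasing $\bar d$ and enlarging $\omega$, we may and do assume that shadows also satisfy

$$
T'\le T\ \text{ if }J=0,\qquad V(x'(p'))\le V(x(p))+\omega(d).\tag{5}
$$

To see this, let $F$ bound $|f|$ for states in $K+\mathbb B$, and take $(1+F)\omega(\bar d)<1$. If $J=0$ and $T'>T$, truncating the shadow at $T$ moves its endpoint by at most $F\omega(d)$ and does not increase its running cost. The second inequality follows from uniform continuity of $V$ on $S\cap(K+\mathbb B)$. For Lipschitz problems, $\omega$ remains linear.

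The next result, proved in the Appendix, verifies Assumption 3 for plants with controlled and state-triggered jumps. Its conditions are of the kind used by Ważewski to obtain continuous exit times; see [15].

**Proposition 1.** *Let $G\subset S$ be closed sets, and let*

$$
C=S\times U_0,\qquad D=(S\times U_1)\cup(G\times U_2),
$$

*with $U_0\neq\emptyset$, $U_1$, and $U_2$ compact. Suppose that $g(D)\subset S$, that $f$ is locally Lipschitz on $\mathbb R^n\times U_0$, and that $g,L_C,L_D$ are locally Lipschitz. Suppose that the solutions of $\dot x=f(x,u)$, $u\in U_0$, satisfy the following:*

- *(G1) A solution from $S$ remains in $S$ until it first reaches $G$.*
- *(G2) For each compact $K\subset S$ there are $d_0>0$ and $\vartheta\in\mathcal K$ such that no solution from $\xi\in K$ with $|\xi|_G\le d_0$ remains in $S$ for longer than $\vartheta(|\xi|_G)$.*

*Then Assumption 3 holds. If $\vartheta$ can always be chosen linear, so can $\omega$.*

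Example 1 satisfies these conditions with $G=\{x\in S:\sigma=0\}$ and $\vartheta(d)=d$. Example 2 satisfies them with $G=\{x_1=0,\ x_2\le0\}$ and $\vartheta(d)=(2d+\sqrt{2\gamma d})/\gamma$, since the time to impact is $(x_2+\sqrt{x_2^2+2\gamma x_1})/\gamma$.

## V. Properties of the Optimal Control Problem

Throughout this section, the problem is admissible and its terminal condition is of any of the three types.

### A. Geometry of the Horizon

**Lemma 1.** *Let $s=(\tau,k)\in\mathbb P$.*

1. *If $p\in\mathcal T^\downarrow$ and $E$ is an unbounded hybrid time domain, then $p+E$ meets $\mathcal T$.*
2. *$\mathcal T\cap(\mathcal T+s)\ne\emptyset$ if and only if either $k=0$ and $\tau\le w$, or $\tau=0$ and $k\le h$.*
3. *If $p\in\mathcal T$ and $p-s=(t,j)\in\mathbb P$, then $(t,j)\in\mathcal T^\downarrow$ and*

$$
t_j-t\ge\tau+t_j-t_{j+k}.\tag{6}
$$

*Proof:* For item 1, a point $(t,j)\in\mathcal T^\downarrow\setminus\mathcal T$ has $t<t_{j+1}$, and hence $j<N$. From there, the shifted domain either flows to $(t_{j+1},j)\in\mathcal T$ or jumps earlier to another point of $\mathcal T^\downarrow$. The latter can happen at most $N$ times.

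Item 2 is immediate for $k=0$. If $k\ge1$ and both $(t,j)$ and $(t+\tau,j+k)$ lie in $\mathcal T$, then

$$
t+\tau\le t_{j+k}\le t_{j+1}\le t.
$$

Thus $\tau=0$ and $t_{j+1}=t_{j+k}$, which gives $k\le h$. Conversely, if $t_a=t_b$ with $1\le a\le b\le N$, then $(t_a,i)\in\mathcal T$ for $a-1\le i\le b$.

Item 3 follows from $t+\tau\le t_{j+k}\le t_j$. ∎

### B. Bounds on the Value Function

**Lemma 2.** *If a pair has terminal time $p\in\mathcal T^\downarrow$ and satisfies (2), then $\mathcal J^*(x(0,0))\le\mathcal J(x,u)$. Consequently, $\mathcal J^*\le V$ on $X$, and each optimal pair satisfies*

$$
\mathcal J^*(x(s))\le\mathcal J^*(x(0,0))-\ell_s(x,u)\qquad\forall s\in\operatorname{dom}x.\tag{7}
$$

*Proof:* As in [1], append a terminal pair and stop at some $p'\in\mathcal T$, which is possible by Lemma 1. Neither the cost nor $V$ increases, so the result is feasible when $\eta=0$.

In the tilted case, (2) holds at $p'$ if $V(x(p'))\le c/2$. Otherwise $V>c/2$ along the appended piece, so both stage costs are at least $\eta$ there. Then

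$$
V(x(p'))\le V(x(p))-\eta(\|p'\|-\|p\|)\le c-\eta\|p'\|.
$$

The two consequences follow by applying the first claim to a pair with domain $\{(0,0)\}$, and to the part of an optimal pair after $s$. ∎

**Lemma 3.** *There is $\alpha_0\in\mathcal K$ such that, for every pair and every $s\in\operatorname{dom}x$ with $\|s\|\le\Lambda$,*

$$
\ell_s(x,u)\ge\|s\|\,\alpha_0(|x(0,0)|_{\mathcal A}).
$$

*Moreover, for each bounded $\mathcal X_r$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $\alpha_1(|\xi|_{\mathcal A})\le\mathcal J^*(\xi)\le\alpha_2(|\xi|_{\mathcal A})$ on $\mathcal X_r$.*

*Proof:* Let $F\ge1$ bound $|f|$ at the points of $C$ with $|x|_{\mathcal A}\le1$, and put $d:=|x(0,0)|_{\mathcal A}/(1+|x(0,0)|_{\mathcal A})$. Then $|x(t,0)|_{\mathcal A}\ge d/2$ for $t\le d/(2F)$.

If a jump before $s$ occurs within this window, then $\ell_s\ge\alpha(d/2)$. Otherwise $\ell_s\ge\min\{\|s\|,d/(2F)\}\,\alpha(d/2)$. In both cases

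$$
\ell_s\ge\|s\|\,\frac{d\,\alpha(d/2)}{2F\Lambda},
$$

which defines $\alpha_0$. Since $\min_{p\in\mathcal T}\|p\|>0$, the lower bound on $\mathcal J^*$ follows. The upper bound holds because $\mathcal J^*\le r$ on $\mathcal X_r$, and $\mathcal J^*\le V$ on the neighborhood $X$ of $\mathcal A$ in $S$. ∎

The proof also shows that each $\mathcal X_r$ is a neighborhood of $\mathcal A$ in $S$ and is bounded for small $r$.

### C. Decrease of the Value Function under Errors

The following is a comparison argument of the usual kind; cf. [16].

**Lemma 4.** *Suppose that for each bounded $\mathcal X_r$ there are $\varepsilon_0>0$ and $\chi_0\in\mathcal K$ such that each step of an $\varepsilon$-run with $\varepsilon\le\varepsilon_0$ and $\xi_i\in\mathcal X_r$ satisfies*

$$
\mathcal J^*(\xi_{i+1})\le\mathcal J^*(\xi_i)-\ell_{s_i}(x_i,u_i)+\|s_i\|\chi_0(\varepsilon).\tag{8}
$$

*Then hybrid MPC is robust.*

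*Proof:* The function

$$
\rho(v):=\min_{0\le a\le v}\{\alpha_0(\alpha_2^{-1}(a))+(v-a)/\Lambda\}
$$

is of class $\mathcal K$, is $1/\Lambda$-Lipschitz, and is at most $\alpha_0\circ\alpha_2^{-1}$. Choose $\bar\varepsilon\in(0,\varepsilon_0]$ with $2\chi_0(\bar\varepsilon)\le\rho(r)$. For $\varepsilon\le\bar\varepsilon$, put $\bar v:=\rho^{-1}(2\chi_0(\varepsilon))\le r$. Let $\Phi\in\mathcal{KL}$ be the flow of $\dot v=-\rho(v)/2$.

Write $v_i:=\mathcal J^*(\xi_i)$. If $v_i\le r$, then (8) and Lemma 3 give

$$
v_{i+1}\le v_i-\|s_i\|\rho(v_i)+\|s_i\|\rho(\bar v)/2.
$$

The right-hand side is nondecreasing in $v_i$ because $\|s_i\|\le\Lambda$. Hence $v_i\le\bar v$ implies $v_{i+1}\le\bar v$. If instead $v_i>\bar v$, then $v_{i+1}\le v_i-\|s_i\|\rho(v_i)/2\le\Phi(v_i,\|s_i\|)$. By induction,

$$
v_i\le\max\{\Phi(v_0,\Theta_i),\bar v\}\le r.
$$

By (7), $\mathcal J^*(x_i(p))\le v_i$ for all $p\in\operatorname{dom}x_i$. The bounds $\alpha_1$ and $\alpha_2$ now give (3). ∎

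For $\varepsilon=0$, inequality (8) is (7). The nominal closed loop is therefore asymptotically stable for all horizons, in agreement with [1].

## VI. Robust Asymptotic Stability

**Theorem 1 (Fixed Terminal Set).** *Given a prediction horizon $\mathcal T$ and a control horizon $\mathcal T_c$, the following are equivalent:*

1. *Hybrid MPC is robust for every admissible problem with a fixed terminal condition.*
2. *$\mathcal T\cap(\mathcal T+s)=\emptyset$ for every $s\in\mathcal T_c$.*
3. *$\tau_c>w$ and $N_c>h$.*

**Theorem 2 (Free or Tilted Terminal Condition).** *Given a prediction horizon $\mathcal T$ and a control horizon $\mathcal T_c$, hybrid MPC is robust for every admissible problem with a free terminal condition if and only if $N_c\ge h$. The same holds with "tilted" in place of "free."*

**Theorem 3 (Arbitrary Update Times).** *Given a prediction horizon $\mathcal T$, let $\mathcal T_c=\mathbb P\setminus\{(0,0)\}$. Hybrid MPC is robust for every Lipschitz admissible problem with a free terminal condition if and only if $h=1$, that is, $t_1>t_2>\dots>t_N$. The same holds with "tilted" in place of "free."*

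The conditions differ for the following reason. In all cases, the remainder of a prediction needs room for its jumps to be delayed. With a fixed terminal set, it also needs room to be prolonged, so that its endpoint can move below the level $V=c$.

### A. Sufficiency

Fix a bounded $\mathcal X_r$. Take $\bar d$ and $\omega$ satisfying (4) and (5) for $K=\operatorname{cl}\mathcal X_r$ and $R=\Lambda$. Consider one step $s=(\tau,k)$ of an $\varepsilon$-run from $\xi\in\mathcal X_r$ to $\xi^+$, with optimal pair $(x,u)$ and terminal time $p$. Put $d:=|\xi^+-x(s)|\le\varepsilon\|s\|$, and assume $\varepsilon\Lambda\le\bar d$.

The *tail* is the part of $(x,u)$ after $s$, shifted to start at $(0,0)$. It has terminal time $(t,j):=p-s$ and cost $\mathcal J^*(\xi)-\ell_s(x,u)$. By (7), its states lie in $\mathcal X_r$. For a control horizon, let $\lambda_c:=\min_{s'\in\mathcal T_c}\|s'\|>0$. We verify (8), with constants independent of the step considered.

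*Proof of sufficiency in Theorem 1:* Items 2 and 3 are equivalent by Lemma 1. Assume that they hold. The set $(\mathcal T-\mathcal T_c)\cap\mathbb P$ is compact and contained in $\mathcal T^\downarrow\setminus\mathcal T$. Hence there is $\Delta>0$, depending only on the horizons, such that

$$
t\le t_{j+1}-2\Delta.
$$

In particular, $j<N$.

Append a terminal pair to the tail. Stop it after $\Delta$ seconds of flow or just after its first jump, whichever comes first. The resulting pair $(y,v)$ has terminal time $(T,J)$ with

$$
J\in\{j,j+1\},\qquad T\le t_{j+1}-\Delta\le t_J-\Delta.\tag{9}
$$

Its cost is at most that of the tail. Its states lie in $\mathcal X_r$, because the appended piece stays in $X$ and satisfies $\mathcal J^*\le V\le V(x(p))\le r$.

The appended piece has length between $\Delta$ and $\Lambda$. By Assumption 2 and Lemma 3,

$$
V(y(T,J))\le V(x(p))-\Delta\,\alpha_0(|x(p)|_{\mathcal A}).
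$$

Choose $d_1>0$ such that $V\le c/2$ within distance $d_1$ of $\mathcal A$. Whether or not $x(p)$ is within that distance,

$$
V(y(T,J))\le c-\nu,\qquad\nu:=\min\{c/2,\ \Delta\,\alpha_0(d_1)\}>0.\tag{10}
$$

Let $\varepsilon$ be so small that $\omega(\varepsilon\Lambda)\le\min\{\Delta,\nu\}$, and take a shadow of $(y,v)$ from $\xi^+$. By (9), its terminal time is in $\mathcal T^\downarrow$. By (10), it satisfies (2). Lemma 2 then gives

$$
\mathcal J^*(\xi^+)\le\mathcal J^*(\xi)-\ell_s(x,u)+2\omega(d).\tag{11}
$$

Thus (8) holds with $\chi_0(\varepsilon)=2\omega(\varepsilon\Lambda)/\lambda_c$. ∎

*Proof of sufficiency in Theorems 2 and 3:* We first find $\Delta>0$ and $\chi_1\in\mathcal K$ such that

$$
t_j-t\ge\Delta\|s\|\ \text{ whenever }j\ge1,\qquad\omega(d)\le\|s\|\chi_1(\varepsilon).\tag{12}
$$

Let $w_0$ be the smallest positive number among $t_i-t_{i+1}$, $0\le i\le N$.

In the setting of Theorem 2, let $j\ge1$. If $k\ge h$, the $k+1$ numbers $t_j,\dots,t_{j+k}$ are not all equal, so (6) gives $t_j-t\ge w_0$. If $k<h$, then $k<N_c$, and compactness of $\mathcal T_c$ bounds $\tau$ away from zero. In both cases $t_j-t$ has a uniform positive lower bound. Since $\|s\|\le\Lambda$, (12) holds with $\chi_1(\varepsilon)=\omega(\varepsilon\Lambda)/\lambda_c$.

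In the setting of Theorem 3, inequality (6) and $h=1$ give $t_j-t\ge\tau+kw_0$ for $j\ge1$. Since $\omega$ is linear, (12) holds with $\Delta=\min\{1,w_0\}$ and $\chi_1=\omega$.

Now take a shadow $(x',u')$ of the tail from $\xi^+$, with terminal time $p'=(T',j)$. If $\chi_1(\varepsilon)\le\Delta$, then $p'\in\mathcal T^\downarrow$. This follows from (12) when $j\ge1$ and from (5) when $j=0$. In the tilted case,

$$
V(x'(p'))\le c-\eta\|p\|+\omega(d)\le c-\eta\|p'\|-\eta\|s\|+(1+\eta)\omega(d),
$$

so the shadow satisfies (2) if also $(1+\eta)\chi_1(\varepsilon)\le\eta$. In the free case there is no constraint to check. Lemma 2 gives (11), and hence (8) with $\chi_0=2\chi_1$. ∎

### B. Necessity

In both constructions below, $S$ is compact, $q$ is a counter, $\mathcal A=\{x\in S:q=0\}$, and all costs vanish on $\mathcal A$. State components that are not mentioned remain constant. An *arrival* is a jump, available when $\sigma=0$, that sets $q^+=\max\{q-1,0\}$.

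The stage costs are at least one off $\mathcal A$, so Assumption 1 holds with $\alpha(d)=d/(1+d)$. By compactness, all feasible states lie in a single bounded set $\mathcal X_r$.

**Proposition 2 (Risers).** *Let $k\ge1$. There is a Lipschitz admissible problem for which hybrid MPC stalls with step $(0,k)$ in each of the following cases:*

1. *$k\le h$, with a fixed terminal condition;*
2. *$k<h$, with a free terminal condition;*
3. *$k<h$, with a tilted terminal condition.*

*Proof:* Choose $1\le a\le b\le N$ with $t_a=t_b=:\bar t$ and $b-a+1=h$. The state is

$$
(\sigma,y,z,q)\in S:=[0,\bar t+1]\times[-1,1]\times\{0,\dots,k-1\}\times\{0,\dots,a\}.
$$

Flows satisfy $\dot\sigma=-1$. Besides arrivals, a second kind of jump, called a *request*, is available everywhere. If $z<k-1$, a request increases $z$ by one. If $z=k-1$, it performs the *reset* $(\sigma,y,z)^+=(\bar t,0,0)$. Off $\mathcal A$, let

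$$
L_C=L_D=1,\qquad V=\Lambda+q+\sigma+y.
$$

Flowing to $\sigma=0$ and then performing arrivals forever gives a terminal pair from every state. Proposition 1 applies with $G=\{x\in S:\sigma=0\}$ and $\vartheta(d)=d$.

Optimal pairs exist. Indeed, there are finitely many sequences of at most $N$ jump types. For each sequence, the feasible jump times and terminal time form a compact set on which the cost is continuous.

For $e\in[0,1]$, let $\xi^e:=(\bar t+e,e,0,a)$. We use the following observation.

(∗) If $e>0$ and a pair from $\xi^e$ reaches $\sigma=0$ by ordinary time $\bar t$, then $x(0,k)=\xi^0$.

To see this, note that $\sigma$ first vanishes at time $\bar t+e$ if no reset precedes that event. Otherwise it first vanishes at $t'+\bar t$, where $t'$ is the time of the latest reset up to that event. Hence a reset occurs at time zero. No arrival precedes the first reset, so the pair begins with $k$ requests. This proves (∗).

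A pair that ends on $\mathcal T$ with $q=0$ has reached $\sigma=0$ and has at least $a$ jumps. Its duration is therefore at most $t_a=\bar t$, and (∗) applies.

*Case 1.* Take $c=\Lambda+1$. The pair consisting of $k$ requests, $\bar t$ seconds of flow, and $a-1$ arrivals ends at $(\bar t,k+a-1)\in\mathcal T$ with $V=c$. Thus $\xi^e$ is feasible.

Every feasible pair ends either with $q=0$, or with $q=1$ and $\sigma+y\le0$. In the latter case $\sigma=y=0$, since $y$ takes only the values $e$ and $0$. A reset has then occurred, so there are at least $k+a-1\ge a$ jumps and the duration is at most $\bar t$. Hence (∗) applies to every feasible pair.

*Case 2.* The pair consisting of $k$ requests, $\bar t$ seconds of flow, and $a$ arrivals ends at $(\bar t,k+a)\in\mathcal T$, because $k+a\le b$. Its cost is $\bar t+k+a\le\Lambda$. A pair from $\xi^e$ that ends with $q\ge1$ costs at least $\Lambda+1$. Thus every optimal pair ends with $q=0$, and (∗) applies.

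*Case 3.* Take $c>2\max_SV$ and $0<\eta\le c/(2\Lambda)$. This condition is tilted and holds for every pair that ends on $\mathcal T$, so Case 2 applies. ∎

The next construction stalls while ordinary time tends to infinity, with no jumps at all.

**Proposition 3 (Treads).** *If $0<\tau\le w$, there is a Lipschitz admissible problem with a fixed terminal condition for which hybrid MPC stalls with step $(\tau,0)$.*

*Proof:* Choose $j$ such that $\sigma^*:=t_j-\tau\ge t_{j+1}$, and put $\bar\sigma:=\sigma^*+1$. The state is

$$
(\sigma,\psi,q)\in S:=[0,\bar\sigma]\times(\mathbb R/\tau\mathbb Z)\times\{0,\dots,j+1\},
$$

where the second factor is embedded as a round circle in the plane. Flows satisfy

$$
\dot\sigma=-u_1,\qquad\dot\psi=u_2,\qquad u_2\ge0,\quad|u_1|+u_2\le1.
$$

The only jumps are arrivals. Let $c=1$ and, off $\mathcal A$,

$$
L_C=1+(\bar\sigma-\sigma)u_2,\qquad L_D=1,\qquad V=q+\sigma+\sin^2(\pi\psi/\tau).
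$$

Applying $u=(1,0)$ until $\sigma=0$ and then performing arrivals forever gives a terminal pair from every state.

A state at distance $d<1$ from the start of a given pair has the same $q$. From that state, apply $u=(\pm1,0)$ for at most $d$ seconds to match $\sigma$, and then copy the inputs and jumps. The phase offset stays constant and does not affect the running cost. Hence Assumption 3 holds with $\omega(d)=d$.

For existence, take a minimizing sequence with a common number of jumps, and extend its flow inputs by zero to $[0,t_0]$. Along a subsequence, the jump and terminal times converge, the inputs converge weakly in $L^2$, and $(\sigma,\psi)$ converges uniformly. The constraints pass to the limit because the input set is convex and compact. The cost converges because $L_C$ is affine in $u$.

Let $\xi^e:=(\sigma^*+e,e,j+1)$, and suppose $0<e<\min\{1,\tau\}$. Reaching $\sigma=0$ takes at least $\sigma^*+e>t_{j+1}$ seconds, so no feasible pair has more than $j$ jumps. A feasible pair therefore ends with $(\sigma,\psi,q)=(0,0,1)$ at some time $(T,j)$ with $T\le t_j$. It satisfies

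$$
\int_0^Tu_1\,dt=\sigma^*+e,\qquad\int_0^Tu_2\,dt\ge\tau-e.
$$

The right-hand sides add up to $t_j$. The input constraint thus forces $T=t_j$, equality in the second relation, and $u_1\ge0$, $u_1+u_2=1$ almost everywhere. In particular, $\sigma$ is nonincreasing, and the cost satisfies

$$
t_j+j+1+\int_0^T(\bar\sigma-\sigma)u_2\,dt\ \ge\ t_j+j+1+(1-e)(\tau-e).
$$

Equality holds exactly when $u_2=0$ almost everywhere after $\sigma$ starts to decrease. Hence the optimal pairs apply $u=(0,1)$ for $\tau-e$ seconds, apply $u=(1,0)$ until $\sigma=0$, and then jump $j$ times. Such a pair is feasible. It has $\sigma>0$ before time $\tau$, and $x(\tau,0)=(\sigma^*,0,j+1)=\xi^0$. ∎

*Proof of necessity in Theorems 1–3:* For Theorem 1, apply Proposition 3 with $\tau=\tau_c$ if $\tau_c\le w$, and Case 1 of Proposition 2 with $k=N_c$ if $N_c\le h$. For Theorem 2, apply Cases 2 and 3 with $k=N_c<h$. For Theorem 3, apply them with $k=1<h$. In each case MPC stalls with a step in $\mathcal T_c$. ∎

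**Remark 1 (About the Counterexamples).** The stalls occur for every choice of minimizer. For a control horizon, the step used is the first point of $\mathcal T_c$ that the prediction reaches, which is the update rule described for Algorithm 1 of [1].

**Remark 2 (About Particular Plants).** The conditions are necessary for a guarantee over the class, and an individual plant may be robust without them. For instance, if consecutive jumps are separated by a fixed dwell time and $N_c\ge2$, then $\tau$ is bounded away from zero over all steps that can occur. The sufficiency proof of Theorem 2 then applies for every $h$.

**Remark 3 (About Timing Errors).** Disturbances during flow also displace jump times. Suppose that, after each step $(\tau,k)\in\mathcal T_c$, an implementation delivers a measured state in $S$ within distance $d$ of $x_i(\tau',k)$, for some $\tau'$ with $|\tau'-\tau|\le d$. It then generates runs for the control horizon obtained by widening $\mathcal T_c$ by $d$ in the $t$ direction. For small $d$, widening lowers $\tau_c$ by $d$ and leaves $N_c$ unchanged. The conditions of Theorems 1 and 2 are therefore preserved.

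## VII. Examples

For the two horizons of [1], the theorems give the following guarantees. In the last column, $\mathcal T_\mu$ is paired with the control horizon $\mathcal T_{\mu_c}$, $0<\mu_c\le\mu$, whose intercepts are $\tau_c=\mu_c$ and $N_c=\lceil\mu_c\rceil$.

| Setting | $\mathcal T_{\rm rect}$ | $\mathcal T_\mu$ |
|---|---|---|
| Fixed | for no control horizon | iff $\mu_c>1$ |
| Free or tilted | iff $N_c=N$ | always |
| Free or tilted, Lipschitz, arbitrary update times | iff $N=1$ | always |

The plants in Section VI-B are built for a given horizon. The next example shows that one plant can defeat all rectangles with $N\ge2$.

**Example 3 (Docking (revisited)).** In Example 1, take a free terminal condition and zero costs on $\mathcal A$. For $q=1$, let $L_C=1$ and $V=\sigma+4$. Docking costs $1$, and an impulse from $\sigma$ to $\sigma^+$ costs

$$
1+\int_{\sigma^+}^{\sigma}\bigl(1+\exp(-y)\bigr)\,dy.
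$$

Flowing to the dock and then jumping forever gives a terminal pair. Optimal pairs exist because the jump times and jump inputs range over compact sets. By Proposition 1, the problem is Lipschitz admissible.

Consider a pair from $(\sigma_0,1)$ that applies $m$ impulses while $q=1$. Let $Z\subset[0,\sigma_0]$ be the union of the intervals that they skip. Its cost is

$$
\sigma_0+m+\int_Z\exp(-y)\,dy+\begin{cases}1&\text{if it docks,}\\4&\text{otherwise.}\end{cases}
$$

All sets $\mathcal X_r$ are therefore bounded. Moreover, $\mathcal J^*=\sigma_0+1$ for $\sigma_0\le t_1$, and $\mathcal J^*\ge\sigma_0+2$ for $\sigma_0>t_1$. The value function is thus discontinuous for every horizon, including those for which MPC is robust.

Take $\mathcal T_{\rm rect}$ with any $N\ge2$ and $\delta>0$, and let $\sigma_0>\delta N$. Docking requires $Z$ to have measure at least $\sigma_0-\delta N$. Since $\exp(-y)$ is strictly decreasing, the unique best choice is $m=1$ and $Z=[\delta N,\sigma_0]$. It costs less than $\sigma_0+3$, so it is better than not docking.

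From every such state, the controller therefore jumps at once to $\sigma=\delta N$, exactly onto the discontinuity. If $N_c=1$, any positive error in $\sigma$ triggers another impulse, and repeated errors stall the vehicle forever. No terminal constraint is involved, and lengthening the horizon only moves the stall farther from the dock.

With $\mathcal T_\mu$ and $\mu\ge1$, the same calculation shows that the controller jumps from $\sigma_0>\mu$ to $\sigma=\mu-1$. A second impulse is needed only if the error exceeds one. By Theorem 3, MPC is robust under every update schedule. △

**Example 4 (Bouncing Ball Control (revisited)).** Equip Example 2 with the stage costs of [1, Section VII] and the terminal cost used there,

$$
V(x)=(1+\theta\arctan x_2)(W(x)-W^*)^2,\qquad0<\theta<\frac2\pi\,\frac{1-\lambda^4}{1+\lambda^4}.
$$

These stage costs are locally Lipschitz, positive off $\mathcal A$, and radially unbounded. It is shown in [1] that the control Lyapunov inequalities hold on all of $S$ with the feedback $u=\max\{\lambda x_2+\sqrt{2W^*},0\}$, whose values at impacts lie in $[0,\bar u]$. Optimal pairs exist as in Example 3. By Proposition 1, the problem is admissible for each finite terminal level $c$.

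Fix such a level, and let $E:=\max_XW$. On each energy level, $V$ is smallest just before impact, so $(0,-\sqrt{2E})\in X$. A jump multiplies the energy by at least $\lambda^2$. Hence all feasible states satisfy

$$
W\le\bar E:=\lambda^{-2N}E.
$$

From $\xi=(0,\sqrt{2\bar E})$, the first flight lasts $T_f=2\sqrt{2\bar E}/\gamma$. With zero input, the ball reaches $(0,-\sqrt{2E})$ after $N$ jumps and less than $T_f/(1-\lambda)$ seconds. Thus $\xi$ is feasible for $\mathcal T_{\rm rect}$ whenever $\delta N\ge T_f/(1-\lambda)$.

If $\tau_c<T_f$, the ball still has energy $\bar E$ after the step $(\tau_c,0)$. Any error that raises the ball then makes Problem 1 infeasible. The horizon has advanced in time but offers no additional bounce.

Now use $\mathcal T_\mu$ and $\mathcal T_{\mu_c}$ with $1<\mu_c\le\mu$. The feasible set is bounded by the same energy estimate, and $\mathcal J^*$ is bounded on it, so it equals some $\mathcal X_r$. By Theorem 1, the entire feasible set is invariant under sufficiently small errors, and (3) holds on it. △

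## VIII. Conclusion

For the class of problems in Section IV, this paper characterizes the hybrid horizons that guarantee inherent robustness. The conditions compare the widest tread and tallest riser of the prediction horizon with the two intercepts of the control horizon. For Lipschitz problems, a strictly decreasing staircase with a slightly tilted terminal constraint is robust under every update schedule. Semidefinite stage costs and noncompact targets, both allowed in [1], are not covered here. Neither are plants whose grazing solutions violate Assumption 3.

## Appendix: Proof of Proposition 1

Fix $K$ and $R$. For states in $K+\mathbb B$, let $\Gamma\ge1$ bound $|f|$, $L_C$, and the Lipschitz constants of $f,g,L_C,L_D$. Take $\vartheta$ from (G2) for $S\cap(K+\mathbb B)$. We first treat one interval of flow, possibly of length zero, together with the jump that ends it, if there is one.

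Let $x:[0,\Delta]\to K$ be this flow, with input $u$ and $\Delta\le R$. Let $\xi\in S$ be at a small distance $d$ from $x(0)$. Extend $u$ beyond $\Delta$ by a constant in $U_0$, and let $y$ solve $\dot y=f(y,u)$ from $\xi$. By Grönwall's inequality,

$$
|y(t)-x(t)|\le d_1:=\exp(\Gamma R)\,d\qquad\forall t\in[0,\Delta],
$$

provided that $d_1\le1/2$. The solution $y$ then remains in $K+\mathbb B$ up to time $\Delta+1/(2\Gamma)$. Assume also that $d_1\le d_0$ and $\vartheta(d_1)<1/(2\Gamma)$.

Let $\Delta_G$ be the first time at which $y\in G$, with $\Delta_G=\infty$ if there is none. Define $\Delta'$ as follows.

1. Suppose that $\Delta_G<\Delta$. Then $|x(\Delta_G)|_G\le d_1$, and (G2) applied to $x$ gives $\Delta-\Delta_G\le\vartheta(d_1)$. Set $\Delta'=\Delta_G$.
2. Suppose that $\Delta_G\ge\Delta$ and the interval ends with a jump whose input is not in $U_1$. Then $x(\Delta)\in G$, so $|y(\Delta)|_G\le d_1$. By (G1) and (G2), $\Delta_G-\Delta\le\vartheta(d_1)$. Set $\Delta'=\Delta_G$.
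3. Otherwise, set $\Delta'=\Delta$.

In each case, (G1) keeps $y$ in $S$ on $[0,\Delta']$, and the original jump input, if any, is allowed at $y(\Delta')$. Moreover,

$$
|\Delta'-\Delta|\le\vartheta(d_1),\qquad|y(\Delta')-x(\Delta)|\le d_2:=d_1+\Gamma\vartheta(d_1).
$$

The flow costs differ by at most $\Gamma(Rd_1+\vartheta(d_1))$. The jump costs differ by at most $\Gamma d_2$, as do the states after the jump, which lie in $S$.

These bounds are class-$\mathcal K$ functions of $d$ that depend only on $K$ and $R$, and they are linear if $\vartheta$ is. Repeating the construction over the at most $R+1$ intervals of the given pair, with $\bar d$ small enough, proves (4). ∎
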